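\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Geometric Universality without Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Khrulkov and Oseledets showed that a network with one hidden layer and any nonconstant, bounded, continuous activation can map a latent cube onto a set arbitrarily close, in Hausdorff distance, to a given compact connected manifold. Their argument rests on the Hopf--Rinow theorem and on the universal approximation theorem. We give a one-page proof that uses neither result and cites nothing in their place. The generator is an explicit telescoping sum, and the only analysis needed is an estimate of one integral and the convergence of its Riemann sums. The proof applies to every compact connected set and every latent dimension, and it also yields the multiclass version of the theorem.
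\end{abstract}

\section{Introduction}
A generative model produces data by passing points of a simple latent space through a neural network. If the data lie on a manifold $\M\subset\R^n$, a basic requirement is that the outputs of the network stay near $\M$ and come near each of its points. The Geometric Universality Theorem of \citet[Theorem~5.1]{ko2019} says that this can be achieved to any accuracy, for every compact connected manifold and every nonconstant, bounded, continuous activation $\varphi$. To prove it, they map a cube onto $\M$, using the Hopf--Rinow theorem or, for topological manifolds, a theorem of \citet{brown1962}. They then approximate this map by the universal approximation theorem. Nearly all of the work takes place inside the quoted results. How much of it does the conclusion need?

Very little, because the Hausdorff distance does not see how a set is parametrized. It is enough for the generator to walk through a finite net of $\M$ in short steps, and we may choose \emph{when} each step is taken. We take the steps at times $L^2,L^4,L^6,\dots$ with $L$ large. They can then be performed by dilates of a single function $S$, of which we only ask that it be continuous with $S(0)=0$ and $S(+\infty)=1$. The generator is
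\[
t\longmapsto p_0+\sum_{j=1}^m (p_j-p_{j-1})\,S(t/L^{2j}),
\]
where $p_0,\dots,p_m$ is the walk. At any moment at most one step is in progress, and since that step is short, the shape of $S$ does not matter. A suitable $S$ is obtained from any admissible $\varphi$ by averaging the difference of two neurons over their common weight.

We obtain the theorem at full strength, with one hidden layer and the whole class of activations, including oscillating ones such as $\sin$. The extensions to topological manifolds and to multiclass data \citep[Corollary~5.1 and Theorem~5.2]{ko2019} follow from the same computation. The results of that paper on expanding networks and cycle models are separate statements, which we do not treat.

\section{Related work}
The geometric half of the original argument, which was reused for spherical latent spaces by \citet{pandeva2019}, can already be shortened by known ideas. \citet{yang2022} approximate distributions by ReLU networks that trace a polygon through finitely many points, and \citet{wang2025} use curves that nearly fill a manifold. These works compare distributions rather than sets, but the idea of a generator that follows a curve through a net is present in them. That a connected set can be traversed in short steps goes back to Cantor \citep[see][]{eom}. The simplest proof we can assemble from earlier work is therefore to draw a polygon with short edges through a net of $\M$ and to apply universal approximation in one variable.

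That route leaves the analytic half in place. For the activations considered here, universal approximation is due to \citet{hornik1991}, who follows \citet{cybenko1989} in using the Hahn--Banach theorem, the Riesz representation theorem and Fourier analysis. The more elementary proof of \citet{leshno1993}, see also \citet{pinkus1999}, mollifies $\varphi$, approximates the convolution by Riemann sums, differentiates to all orders in the weight to produce monomials, and concludes by the Weierstrass theorem. Of these steps we keep only the Riemann sum. The elementary arguments of \citet{monico2024} and \citet{sung2026} use three and two hidden layers respectively, and they require a monotone activation.

Closest to our computation is the constructive proof of Cybenko's theorem by \citet{chen1992}, developed further by \citet{costarelli2013}, and we take the telescoping sum from there. In those works the terms are steep \emph{translates} of the activation, which must therefore have distinct limits at $\pm\infty$. We use \emph{dilates} instead. These become translates of a sigmoid in the variable $\log t$, a change of variable that \citet{huybrechs2023} use to relate rational functions to logistic networks. What we add is the observation that this change of variable costs nothing in Hausdorff distance, and that it reduces what is needed from $\varphi$ to Lemma~\ref{lemma:switch}. We do not know of an earlier proof of the full theorem that avoids a density theorem for networks.

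\section{Notation and assumptions}
We write $I_d=[-1,1]^d$, with $d\ge1$, for the latent cube, $\mu$ for Lebesgue measure on it, and $\|\cdot\|$ for the Euclidean norm. Compact sets are assumed nonempty. Throughout, $\varphi:\R\to\R$ is nonconstant, bounded and continuous. A \emph{network} is a fully connected network with one hidden layer and activation $\varphi$, that is, a map
\[
f_\theta(z)=c_0+\sum_{i=1}^{W}c_i\,\varphi(\langle w_i,z\rangle+b_i),
\qquad c_i\in\R^n,\quad w_i\in\R^d,\quad b_i\in\R .
\]
Sums of networks, and their compositions with affine maps on either side, are again networks. The output bias $c_0$ is only a convenience, since it can be produced by one neuron with $w_i=0$ and $\varphi(b_i)\ne0$.

\section{Background}
We need one definition and one classical fact, whose proof we include.

\subsection{Hausdorff distance}
For compact $X,Y\subset\R^n$, the \emph{Hausdorff distance} $d_H(X,Y)$ is the least $\rho\ge0$ such that every point of either set is within distance $\rho$ of some point of the other.

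\subsection{Tours of connected sets}
An \emph{$r$-tour} of $\M\subset\R^n$ is a finite sequence $p_0,\dots,p_m\in\M$, with repetitions allowed, such that $\|p_j-p_{j-1}\|\le r$ for $1\le j\le m$ and every point of $\M$ is within distance $r$ of some $p_j$.

\begin{lemma}\label{lemma:tour}
A compact connected set $\M\subset\R^n$ has an $r$-tour for every $r>0$.
\end{lemma}
\begin{proof}
Cover $\M$ by finitely many open balls of radius $r/2$ centered in $\M$, and join two centers when their balls meet. This graph is connected: otherwise the balls of one component and the remaining balls would form two disjoint open sets separating $\M$. Any walk that visits all the vertices is an $r$-tour.
\end{proof}

\section{Geometric Universality Theorem}
We first construct the function that performs one step of the tour. This is the only place where the activation enters.

\begin{lemma}\label{lemma:switch}
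There is a bounded continuous function $S:[0,\infty)\to\R$ with $S(0)=0$ and $\lim_{t\to\infty}S(t)=1$ which is a uniform limit of networks on every interval $[0,T]$.
\end{lemma}
\begin{proof}
Choose $a<b$ with $\varphi(a)\ne\varphi(b)$, and set
\begin{equation}\label{eq:switch}
S(t)=1-\frac{1}{\varphi(b)-\varphi(a)}\int_0^1\big(\varphi(wt+b)-\varphi(wt+a)\big)\,dw .
\end{equation}
Then $S$ is bounded and continuous, and $S(0)=0$. For $t>0$ the integral equals
\[
\frac1t\left(\int_b^{b+t}\varphi-\int_a^{a+t}\varphi\right)
=\frac1t\left(\int_{a+t}^{b+t}\varphi-\int_a^b\varphi\right),
\]
which is at most $2(b-a)\sup|\varphi|/t$ in absolute value. Hence $S(t)\to1$. Replacing the integral in \eqref{eq:switch} by its Riemann sum with nodes $w=1/N,2/N,\dots,1$ gives a network in the variable $t$. As $N\to\infty$ these networks converge to $S$ uniformly on $[0,T]$, because $\varphi$ is uniformly continuous on $[a,b+T]$.
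\end{proof}

\begin{theorem}[Geometric Universality]\label{thm:main}
Let $\M\subset\R^n$ be compact and connected, and let $\varphi$ be nonconstant, bounded and continuous. For all $d\ge1$ and $\varepsilon>0$ there is a network $f_\theta:I_d\to\R^n$, with one hidden layer and activation $\varphi$, such that $d_H(\M,f_\theta(I_d))<\varepsilon$.
\end{theorem}
\begin{proof}
Take $S$ from Lemma~\ref{lemma:switch}, and put $B=\sup|S-1|$ and $r=\varepsilon/(B+4)$. Let $p_0,\dots,p_m$ be an $r$-tour of $\M$, with steps $v_j=p_j-p_{j-1}$ and $v_0=0$. For $L>1$ define
\begin{equation}\label{eq:curve}
g(t)=p_0+\sum_{j=1}^m v_j\,S(t/L^{2j}),
\qquad J_k=[L^{2k-1},L^{2k+1}]\quad(0\le k\le m).
\end{equation}
Since $p_k=p_0+\sum_{j\le k}v_j$, we have
\[
g(t)-p_k=v_k\big(S(t/L^{2k})-1\big)
+\sum_{j<k}v_j\big(S(t/L^{2j})-1\big)
+\sum_{j>k}v_j\,S(t/L^{2j}).
\]
For $t\in J_k$, the argument of $S$ is at least $L$ in the first sum and at most $1/L$ in the second. Both sums therefore tend to zero as $L\to\infty$, uniformly in $k$ and $t\in J_k$. Fix $L$ so large that $\|g(t)-p_k\|\le B\|v_k\|+r$ for all $k$ and all $t\in J_k$.

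Let $\tau(z)$ be an affine function of the coordinate $z_1$ that maps $I_d$ onto the interval $J_0\cup\dots\cup J_m$. The slabs $Z_k=\{z\in I_d:\tau(z)\in J_k\}$ are nonempty and cover $I_d$. In the formula for $g(\tau(z))$, replace $S$ by a network so close to it on $[0,L^{2m+1}]$ that the value changes by at most $r$. The result is a network $f_\theta$ with
\begin{equation}\label{eq:key}
\|f_\theta(z)-p_k\|\le B\|v_k\|+2r\qquad(z\in Z_k,\ 0\le k\le m).
\end{equation}

As $\|v_k\|\le r$, every point of $f_\theta(I_d)$ is within $(B+2)r$ of some $p_k\in\M$. Conversely, every point of $\M$ is within $r$ of some $p_k$, and hence within $(B+3)r$ of a point of $f_\theta(Z_k)$. Thus $d_H(\M,f_\theta(I_d))\le(B+3)r<\varepsilon$.
\end{proof}

Taking for $\M$ a compact connected $d$-dimensional manifold, smooth or topological, gives Theorem~5.1 and Corollary~5.1 of \citet{ko2019}. (In dimension zero $\M$ is a point, and a constant network suffices.) Since $g\circ\tau$ is continuous, we also recover their remark that networks may be replaced by any family that is dense in the continuous maps. Among compact sets, the hypothesis on $\M$ cannot be weakened further.

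\begin{corollary}
A compact set $\M\subset\R^n$ is a Hausdorff limit of images of $I_d$ under networks if and only if it is connected.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:main}. If $\M$ is disconnected, it is the union of two compact sets at some distance $2\varepsilon>0$ from each other. A compact set at Hausdorff distance less than $\varepsilon$ from $\M$ lies in the union of their disjoint open $\varepsilon$-neighborhoods and meets both. It is then not a continuous image of $I_d$.
\end{proof}

\paragraph{Multiclass case}
The derivation of \eqref{eq:key} did not use the bound on the steps. It applies to any finite sequence of points and to every sufficiently large $L$. We can therefore tour several classes in turn and discard the slabs on which the generator passes from one class to the next.

\begin{theorem}[Multiclass Geometric Universality]\label{thm:multi}
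Let $\M_1,\dots,\M_c\subset\R^n$ be compact and connected. For all $d\ge1$ and $\varepsilon,\delta>0$ there are a network $f_\theta:I_d\to\R^n$ and disjoint compact sets $D_1,\dots,D_c\subset I_d$ such that
\begin{itemize}
\item $d_H(\M_i,f_\theta(D_i))<\varepsilon$ for every $i$;
\item $\mu\big(I_d\setminus\bigcup_i D_i\big)\le\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
With $r$ as before, take an $r$-tour of each $\M_i$, write its first point twice, and concatenate the $c$ lists into $p_0,\dots,p_m$. Construct $f_\theta$ satisfying \eqref{eq:key}, with $L$ so large that also $2^dL^{-2}\le\delta$. Let $K_i$ be the set of positions occupied by the $i$-th list, with the first one omitted, and put $D_i=\bigcup_{k\in K_i}Z_k$. These compact sets are disjoint, because only consecutive slabs meet and different sets $K_i$ are separated by an omitted position.

The points $p_k$ with $k\in K_i$ form an $r$-tour of $\M_i$, and $\|v_k\|\le r$ for all these $k$. The last paragraph of the proof of Theorem~\ref{thm:main} thus gives the first property. For the second, note that $Z_m\subset D_c$ and
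\[
\mu(I_d\setminus Z_m)=2^d\,\frac{L^{2m-1}-L^{-1}}{L^{2m+1}-L^{-1}}\le 2^dL^{-2}\le\delta .\qedhere
\]
\end{proof}

\section{Conclusion and future work}
Geometric universality follows from a walk through a finite net and one averaging of the activation. When $\varphi$ has a limit $\ell$ at $+\infty$, even the averaging can be skipped. For any $a$ with $\varphi(a)\neq\ell$ we may take $S(t)=(\varphi(t+a)-\varphi(a))/(\ell-\varphi(a))$, and then \eqref{eq:curve} is already a network, with one neuron for each step of the tour.

The proof also shows what the theorem leaves uncontrolled. Our weights range over exponentially many scales, and all but a fraction $L^{-2}$ of the latent cube is sent close to the single point $p_m$. Likewise, in Theorem~\ref{thm:multi} the last class receives almost all of the volume. The original statement allows this, although the original construction divides the cube about evenly. A small Hausdorff distance is thus compatible with almost complete mode collapse. It would be interesting to find an equally direct argument, valid for the same activations, that also controls the generated distribution.

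\end{document}
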